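# Group and within-group variable selection for clustered competing risks data at the optimal order of signal strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group bridge is known to have the oracle property in the marginal Fine–Gray model when the number of variables $d$ and the number of clusters $m$ satisfy $d^4/m\to0$ and the non-zero coefficients stay away from zero. Its asymptotic normality is known for a fixed true model. We show that, with a new initial estimator and a bias-corrected quadratic loss, two signal conditions suffice, without further restrictions on dimension or sparsity. For $K$ disjoint groups of size at most $a$, of which $K_1$ are non-zero, they are $mb^2/\log(2aK_1)\to\infty$ and $mg^2/\log(2K)\to\infty$. Here $b$ and $g$ are lower bounds, used in tuning, on the non-zero coefficients and group norms. We assume bounded cluster sizes, bounded time-independent covariates with exponential moment bounds, well-conditioned information and score covariance matrices, and a root-$m$ asymptotically linear estimator of the censoring distribution. For groups of equal size, neither signal condition can be weakened in order.

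**Keywords:** Adaptive penalty; bias correction; clustered data; competing risks data; group bridge

## 1 Introduction

In transplant studies, a patient who dies can no longer develop graft-versus-host disease, and patients from the same center tend to have related outcomes. Fine and Gray (1999) modeled the cumulative incidence of one event in the presence of another, and Zhou et al (2012) gave a marginal version for clustered data. When covariates come in groups, one wants to identify both the relevant groups and their relevant members.

Huang et al (2009, 2014) studied the group bridge for linear and Cox regression and proved consistency at the group level. For linear regression, Liu et al (2025) obtained necessary and sufficient signal conditions for recovery at both levels. Bradic et al (2011) allowed exponentially many covariates in the Cox model, and proved asymptotic normality when the true model has $o(n^{1/3})$ variables for $n$ subjects.

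For the Fine–Gray model, Fu et al (2017) proved oracle properties in fixed dimension, and Kawaguchi et al (2021) did so for broken adaptive ridge regression in diverging dimension. Hou et al (2019) gave lasso error bounds and debiased confidence intervals with more covariates than subjects. These results concern independent subjects. Khanal et al (2023) treated covariate-dependent censoring for clustered data without variable selection.

The closest result is Theorem 2 of Ahn et al (2018). For clustered data with $d^4/m\to0$ and non-zero coefficients bounded away from zero, it gives the rate $\sqrt{d/m}$ and selection consistency at both levels. It also gives normality for a fixed true model. Those authors left open the cases of more variables than observations and of covariate-dependent censoring.

We obtain all three conclusions under the regularity conditions in the Appendix and signal conditions of the optimal order. We keep the penalty of Ahn et al (2018), but change the initial estimator and the loss. The rate becomes $\sqrt{s/m}$, where $s$ is the size of the true model, and normality holds for every linear contrast as $s$ diverges. For example, with $s$ coefficients of size $s^{-1/2}$, it suffices that $s\log(2d)=o(m)$. Censoring may depend on covariates, for instance through finitely many strata.

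The difficulty is that solutions of $s$-dimensional estimating equations can have bias of order $s/m$ (Lin et al, 2024). For large $s$, this exceeds both the standard error and the coefficients to be detected. Thus selection needs bias correction, while bias correction needs a selected model.

We alternate between the two, using ideas from several sources. Estimating Taylor terms on independent blocks follows Koltchinskii and Li (2026), and rooted-tree expansions of moment equations appear in Bonhomme et al (2026). Chang and Kuchibhotla (2026) used higher-order corrections to reach $d\log^2n=o(n)$ for linear projection parameters, without selection. Our iteration is a bi-level form of hard thresholding pursuit (Foucart, 2011; see also Liu et al, 2025), and our truncation is in the spirit of Catoni (2012). The main new step is to make the correction accurate simultaneously for all models near the true one. The same data can then be used in every round, with no logarithmic loss.

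Section 2 gives the method and its properties. Section 3 shows that the signal conditions have the optimal order, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Notations

We observe independent and identically distributed clusters $O_1,\dots,O_m$, whose law may depend on $m$. Individual $j\le n_i$ of cluster $i$ has event time $T_{ij}$, cause $\epsilon_{ij}\in\{1,2\}$, censoring time $C_{ij}$ and time-independent covariates $Z_{ij}\in\mathbb R^d$. Dependence within a cluster is unrestricted. Statements about individual $j$ are conditional on $n_i\ge j$. The marginal model on $[0,\tau]$ is
$$F_1(t\mid Z_{ij})=P(T_{ij}\le t,\epsilon_{ij}=1\mid Z_{ij})=1-\exp\{-\Lambda_0(t)e^{\beta_0^TZ_{ij}}\}.$$
Given $Z_{ij}=z$, the time $C_{ij}$ is independent of $(T_{ij},\epsilon_{ij})$ and has survival function $G(\cdot\mid z)$.

Put $X_{ij}=T_{ij}\wedge C_{ij}$ and $\Delta_{ij}=I(T_{ij}\le C_{ij}\wedge\tau,\epsilon_{ij}=1)$. The weighted risk indicator is
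$$R_{ij}(t)=I(X_{ij}\ge t)+I(X_{ij}<t,\,T_{ij}\le C_{ij},\,\epsilon_{ij}=2)\frac{G(t\mid Z_{ij})}{G(X_{ij}\mid Z_{ij})},$$
and $\hat R_{ij}$ uses an estimator $\hat G$ instead. We drop $i$ for a generic cluster $O$ and use primes for an independent copy $O'$. Time integrals are over $[0,\tau]$ unless limits are shown. Let
$$s^{(r)}(t)=E\sum_jR_j(t)e^{\beta_0^TZ_j}Z_j^{\otimes r},\qquad e=\frac{s^{(1)}}{s^{(0)}},\qquad \Omega=\int\{s^{(2)}-s^{(0)}e^{\otimes2}\}\,d\Lambda_0.$$
The covariance $\Gamma$ of the cluster score is defined in the Appendix. We write $\|\cdot\|$ for Euclidean and operator norms. For an index set $J$, $w_J$ is the corresponding subvector of $w$, padded with zeros when needed.

The groups $A_1,\dots,A_K$ partition $\{1,\dots,d\}$, and $a=\max_k|A_k|$. Overlapping groups are treated in Corollary 1. Let $B_1$ be the support of $\beta_0$, let $s=|B_1|\ge1$, and let $K_1$ be the number of groups that meet $B_1$. The subscript $11$ denotes the $B_1\times B_1$ block of a matrix.

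We assume that sequences $0<b\le g\le1$ and $\delta\to0$ satisfy
$$|\beta_{0j}|\ge b\ \text{ for } j\in B_1,\qquad \|\beta_{0A_k}\|\ge g\ \text{ if } A_k\cap B_1\ne\emptyset,\tag{1}$$
$$\frac{\log(2aK_1)}{mb^2}+\frac{\log(2K)}{mg^2}\le\delta^2.\tag{2}$$
The procedure uses $b,g,\delta$ and a constant $C_0$. This may be any constant above a bound that depends only on the constant $M$ of the Appendix. Put $\kappa=C_0^{-2}$ and $\omega=\kappa^2/8$. Up to rounding, split the clusters into a set $I_0$ of size $\delta m$ and two sets $I_1,I_2$ of size $n=(1-\delta)m/2$.

### 2.2 The bias-corrected estimator

Divide $I_0$ into four equal parts. The first gives $\hat G$. The second is arranged in disjoint pairs $(O,O')$, and $\bar\beta$ minimizes the average over pairs of
$$\sum_{j,j'}\Delta_j\hat R'_{j'}(X_j)\log\{1+e^{\beta^T(Z'_{j'}-Z_j)}\}$$
subject to $\mathcal N(\beta)=b\|\beta\|_1+g\sum_k\|\beta_{A_k}\|\le C_0$. This is a weighted nested case-control loss (Goldstein and Langholz, 1992) with a sparse group constraint (Simon et al, 2013).

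On the third part, let $\bar S^{(r)}(t)$ be the average of $\sum_j\hat R_j(t)e^{\bar\beta^TZ_j}Z_j^{\otimes r}$, and put $h=1/\bar S^{(0)}$ and $\bar e=h\bar S^{(1)}$. On the fourth, let $\bar\Omega$ be the average of $\sum_j\Delta_j\{Z_j-\bar e(X_j)\}^{\otimes2}$. Inverses that do not exist may be set to zero.

We now work on $I_1$, with $\hat G$ recomputed from $I_2$. A pairwise form of the Fine–Gray score is
$$\psi(O,O';\beta)=\sum_{j,j'}\Delta_jh(X_j)\hat R'_{j'}(X_j)(Z_j-Z'_{j'})e^{\beta^TZ'_{j'}}.\tag{3}$$
Let $\Psi(\beta)$ be its mean with $h$ and $\hat G$ held fixed.

Given a set $J$ and a matrix $\Theta$, we seek a fixed point of $\Phi(w)=w_J+\Theta\Psi(\bar\beta_J+w_J)$. Its Taylor series is $\sum_{k\ge0}\Phi_k[w,\dots,w]$, where
$$\Phi_k[w_1,\dots,w_k]=I(k=1)w_{1J}+\Theta\,E\sum_{j,j'}\Delta_jh(X_j)\hat R'_{j'}(X_j)(Z_j-Z'_{j'})\,y_{j'},\tag{4}$$
$$y_{j'}=\frac1{k!}e^{\bar\beta_J^TZ'_{j'}}\prod_{l=1}^kw_{lJ}^TZ'_{j'}.$$
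Fix an accuracy $\rho\in(0,1)$. Define $\hat\Phi_k$ by replacing the expectation in (4) with an average over a batch of disjoint pairs, and clipping $y_{j'}$ at $\pm\rho^{-1/2}C_0^{k+1}\prod_l\|w_{lJ}\|$.

Let $L=\lceil6\kappa^{-1}\log(1/\rho)\rceil$. For each $r\le L$, divide $I_1$ into $r$ batches of $\lfloor n/(2r)\rfloor$ pairs. In each ordered rooted tree with $r$ vertices, assign a different batch to each vertex by a fixed rule. Starting from the leaves, give a vertex $v$ with children $v_1,\dots,v_k$ the value
$$\hat w_v=\hat\Phi_k[\hat w_{v_1},\dots,\hat w_{v_k}],$$
computed on its own batch. Let $V_r$ be the sum of the root values over all these trees.

Finally, let $\mathcal S(z)$ be the set that contains $j\in A_k$ if and only if
$$z_j^2>\omega b^2\quad\text{and}\quad\sum_{l\in A_k}(z_l^2-\omega b^2)_+>\omega g^2.$$
The algorithm has five steps.

1. Set $J_0=\mathcal S(\bar\beta)$ and $\rho_q=\delta^{1/5}(1-\omega)^{q/2}$ for $q=0,1,\dots$.
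2. While $\rho_q\ge b$, compute $\hat z=\bar\beta_J+\sum_{r=1}^LV_r$ with $J=J_q$, $\Theta=I/C_0$ and $\rho=\rho_q$. Set $J_{q+1}=\mathcal S(\hat z)$. If $\rho_q<g$, only groups that meet $J_q$ are eligible in this thresholding.
3. Let $\hat J=J_q$ for the first $q$ with $\rho_q<b$.
4. With $J=\hat J$, $\Theta=\bar\Omega_{JJ}^{-1}$ padded with zeros, and $\rho=m^{-1/2}$, compute
$$\bar\beta_J+\frac{\Theta}{n(n-1)}\sum_{i\ne i'\in I_1}\psi(O_i,O_{i'};\bar\beta_J)+\sum_{r=2}^LV_r.$$
5. Repeat Step 4 with $I_1$ and $I_2$ exchanged. Let $\tilde\beta$ be the average of the two results.

There are at most $4^r$ trees with $r$ vertices, and $O(\log m)$ rounds. Apart from the convex program for $\bar\beta$, the number of operations is therefore polynomial in $m$ and $d$, with a degree that depends on $C_0$.

**Theorem 1.** *Under (1), (2) and Conditions (A1)–(A4) in the Appendix, we have*

1. *Exact selection: $P(\hat J=B_1)\to1$.*
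2. *Consistency: $\|\tilde\beta-\beta_0\|=O_p(\sqrt{s/m})$ and $\|\tilde\beta-\beta_0\|_\infty=O_p(\sqrt{\log(2s)/m})$.*
3. *Linear expansion: for any deterministic unit vectors $u\in\mathbb R^s$,*
$$u^T(\tilde\beta-\beta_0)_{B_1}=\frac1m\sum_{i=1}^mu^T\Omega_{11}^{-1}D_{iB_1}+o_p(m^{-1/2}),$$
*where $D_i$ is the cluster score defined in the Appendix.*

### 2.3 The adaptive group bridge

Fix $0<\gamma<1$ and $\nu>0$, and let $c_k>0$ and $\lambda_m\ge0$. We use a quadratic loss, as in Wang and Leng (2007). Let $\hat\beta$ be any global minimizer of
$$\frac m2(\beta-\tilde\beta)^T\bar\Omega(\beta-\tilde\beta)+\lambda_m\sum_kc_k\Big(\sum_{j\in A_k}\frac{|\beta_j|}{|\tilde\beta_j|^\nu}\Big)^\gamma,\tag{5}$$
where $\tilde\beta_j=0$ forces $\beta_j=0$, and $0/0=0$. Put $\bar c=\max_{j\in B_1}\sum_{k:j\in A_k}c_k$.

**Theorem 2.** *Assume (1), (2), Conditions (A1)–(A4), and*
$$\lambda_m\bar c\sqrt s\,b^{\gamma-1-\gamma\nu}=o(\sqrt m).\tag{6}$$
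*Then we have*

1. *Consistency: $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/m})$.*
2. *Group and within-group selection consistency: $P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1$.*
3. *Asymptotic distribution: for any deterministic unit vectors $u\in\mathbb R^s$,*
$$\frac{\sqrt m\,u^T(\hat\beta-\beta_0)_{B_1}}{(u^T\Omega_{11}^{-1}\Gamma_{11}\Omega_{11}^{-1}u)^{1/2}}\to_dN(0,1).$$

**Corollary 1.** *Assume (A1)–(A4) and (6), and suppose that $\min_{j\in B_1}|\beta_{0j}|\ge b$ with $b\le1$ and $mb^2/\log(2d)\to\infty$. Compute $\tilde\beta$ with singleton groups, $g=b$ and $\delta^2=2\log(2d)/(mb^2)$. Then the conclusions of Theorem 2 hold for arbitrary, possibly overlapping, groups in (5).*

**Remark 1.** When $B_1$ is fixed, $b$ is constant and $\bar c$ is bounded, (6) reduces to $\lambda_m=o(\sqrt m)$. Corollary 1 then replaces $d^4=o(m)$ by $\log d=o(m)$. With Kaplan–Meier weights, the limiting covariance is that of Ahn et al (2018). No lower bound on $\lambda_m$ is needed, because the initial estimator already performs the selection.

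## 3 Optimality of the signal conditions

Each term in (2) is needed, even without clustering, censoring or competing events. Let $n_i=1$ and $\tau=1$. Let the covariates be independent random signs, and let $T$ be an uncensored cause 1 time, exponential with rate $e^{\beta_0^TZ}$.

Take $K$ groups of size $a$, with $1\le K_1\le K/2$ and $0<b\le g\le K_1^{-1/2}$. Let $\mathcal P$ contain all $\beta_0$ that have $K_1$ non-zero groups and satisfy (1) and $\|\beta_0\|^2\le2$.

**Theorem 3.** *Conditions (A1)–(A4) hold on $\mathcal P$ with a universal $M$. Every selector $\hat B$ satisfies $\sup_{\mathcal P}P(\hat B\ne B_1)\to1$ in each of the following cases:*

1. *Weak variables: $a\ge2$, $aK_1\to\infty$ and $mb^2=o\{\log(aK_1)\}$.*
2. *Weak groups: $K\to\infty$ and $mg^2=o(\log K)$.*

## 4 Conclusion

Under the stated regularity conditions, the order of signal strength needed to identify the true model also suffices for the full oracle property. This holds for clustered competing risks data with estimated censoring weights, even when the true model has far more than $\sqrt m$ variables.

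The results concern the corrected criterion (5), and we do not claim them for the uncorrected pseudo-likelihood. The tuning depends on $b,g,\delta$ and $C_0$, and we have not studied numerical performance. Data-driven tuning, sharp constants and high-dimensional censoring models remain to be studied.

## Appendix

### A.1 Conditions

The constant $M$ does not depend on $m$.

**(A1)** $1\le n_i\le M$, $\|Z_{ij}\|_\infty\le M$ and $P(X_{i1}\ge\tau)\ge1/M$. The functions $\Lambda_0$ and $-\log G(\cdot\mid z)$ vanish at zero, and are continuous and bounded by $M$ on $[0,\tau]$.

**(A2)** $E\sum_je^{|u^TZ_j|/M}\le M$ for all unit vectors $u$, and $E\sum_je^{32|\beta_0^TZ_j|}\le M$.

**(A3)** When computed from $N=N_m\to\infty$ clusters, $\hat G$ is non-increasing in $t$ and, uniformly in $t\le\tau$ and $z$,
$$\log\hat G(t\mid z)-\log G(t\mid z)=\frac1N\sum_i\xi_i(t,z)+o_p(N^{-1/2})=O_p(N^{-1/2}).$$
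Here $\xi_i(t,z)$ is a mean-zero function of $O_i$, bounded by $M$.

With $E'$ denoting expectation over $O'$, define
$$\zeta_i=\int E'\sum_jR'_j(t)I(X'_j<t)e^{\beta_0^TZ'_j}\{e(t)-Z'_j\}\{\xi_i(t,Z'_j)-\xi_i(X'_j,Z'_j)\}\,d\Lambda_0(t),$$
$$D_i=\sum_j\Big[\Delta_{ij}\{Z_{ij}-e(X_{ij})\}-\int\{Z_{ij}-e(t)\}R_{ij}(t)e^{\beta_0^TZ_{ij}}d\Lambda_0(t)\Big]+\zeta_i,$$
and $\Gamma=\operatorname{Var}(D_i)$.

**(A4)** The smallest eigenvalues of $\Omega$ and $\Gamma_{11}$ are at least $1/M$.

Condition (A2) follows from (C1) and (C3) of Ahn et al (2018) when $\|\beta_0\|_1$ is bounded and their neighborhood of $\beta_0$ contains a ball of fixed radius. The next lemma verifies (A3). With one stratum, it makes $D_i$ the cluster score of Zhou et al (2012).

**Lemma 1.** *Assume (A1). Suppose that $G(\cdot\mid z)$ depends only on which of a bounded number of strata contains $z$. Suppose also that, in each stratum, the expected number of cluster members with $X_j\ge\tau$ is bounded away from zero. Then the stratified Kaplan–Meier estimator satisfies (A3), after enlarging $M$.*

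*Proof.* Fix a stratum and let $\Lambda^c=-\log G$. Let $\bar N^c(t)$ and $\bar\pi(t)$ be the average numbers, per cluster, censored by $t$ and with $X_j\ge t$. Put $\pi=E\bar\pi$ and $\bar M(t)=\bar N^c(t)-\int_0^t\bar\pi\,d\Lambda^c$.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied for each $j\le M$, shows that $\bar\pi-\pi$ and $\bar M$ are uniformly $O_p(N^{-1/2})$. Censoring times are not tied across clusters, so the Nelson–Aalen jumps are uniformly $O_p(1/N)$. Hence
$$\log\hat G(t)-\log G(t)=-\int_0^t\bar\pi^{-1}d\bar M+O_p(1/N).$$
The term $-\int_0^t\pi^{-1}d\bar M$ is an average of bounded mean-zero variables. It is uniformly $O_p(N^{-1/2})$ by integration by parts.

The function $f=\bar\pi^{-1}-\pi^{-1}$ has supremum norm $O_p(N^{-1/2})$ and total variation $O_p(1)$. Split $[0,\tau]$ into $\lceil\sqrt N\rceil$ intervals of equal $\Lambda^c$-mass. On each, a cluster's censoring count has second moment $O(N^{-1/2})$. Apply Bernstein's inequality on a grid of $\Lambda^c$-spacing at most $1/N$, and use monotonicity between grid points. This bounds the largest oscillation of $\bar M$ on these intervals by $O_p(N^{-3/4}\sqrt{\log N})$. Integration by parts on each interval gives
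$$\sup_t\Big|\int_0^tf\,d\bar M\Big|=O_p(N^{-3/4}\sqrt{\log N})\{\sqrt N\|f\|_\infty+\mathrm{TV}(f)\}=o_p(N^{-1/2}).\qquad\square$$

### A.2 Preliminary bounds

Below, $S=B_1$, $u$ is a unit vector, and $m$ is large. Positive constants $c,C$ depend only on $M$ and $C_0$.

Since $E\{R_j(t)\mid Z_j\}=G(t\mid Z_j)\{1-F_1(t\mid Z_j)\}$, integrable functions $f$ satisfy
$$E\sum_j\Delta_jf(X_j,Z_j)=\int E\sum_jR_j(t)e^{\beta_0^TZ_j}f(t,Z_j)\,d\Lambda_0(t).\tag{7}$$

Condition (A2) gives $\|u^TZ_j\|_{L^p}\le Cp$ for $p\ge1$. It also gives $\|e^{\pm\beta^TZ_j}\|_{L^{16}}\le C$ when $\|\beta-\beta_0\|\le1/(32M)$. By (A1) and the Cauchy–Schwarz inequality, $c\le s^{(0)}\le C$, $\|e(t)\|\le C$ and $\|\Omega\|\le C$. Moreover, $\|\beta_0\|^2\le M\beta_0^T\Omega\beta_0\le C$.

These bounds depend only on $M$. We require $C_0\ge\max(M,\|\Omega\|,2\|\beta_0\|^2)$ and, for the same $\beta$ and all $k\ge0$,
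$$\Big\|\frac1{k!}e^{\beta^TZ_j}\prod_{l=1}^kw_l^TZ_j\Big\|_{L^8}\le C_0^{k+1}\prod_l\|w_l\|.\tag{8}$$
Hölder's inequality and $k^k\le e^kk!$ show that (8) holds for large $C_0$.

Since $sb^2\le C$ and $s\le aK_1$, (2) implies
$$m^{-1/2}\le C\delta b,\qquad s\log(2s)\le C\delta^2m,\qquad s\log m=o(m).\tag{9}$$
For the last claim, consider $s\le\sqrt m$ and $s>\sqrt m$ separately.

**Lemma 2.** *We have $\|\bar\beta-\beta_0\|=O_p(\delta^{1/4})$, $P(\sup h\le C)\to1$, $\int|h-1/s^{(0)}|^4d\Lambda_0=o_p(1)$ and $\|\bar\Omega_{11}-\Omega_{11}\|=o_p(1)$.*

*Proof.* Each average here has $N\asymp\delta m$ terms. Let $\mathcal R$ be the expected pairwise loss with the true $G$. Write $f=e^{\beta_0^TZ_j}$, $f'=e^{\beta_0^TZ'_{j'}}$, $x=u^T(Z'_{j'}-Z_j)$ and
$$\langle\cdot\rangle=\int E\sum_{j,j'}R_jR'_{j'}ff'(\cdot)\,d\Lambda_0.$$
By (7) and symmetry, the first derivative of $\mathcal R$ at $\beta_0$ in direction $u$ is $\langle x/(f+f')\rangle=0$. The second is
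$$\frac12\Big\langle\frac{x^2}{f+f'}\Big\rangle\ge\frac{\langle x^2\rangle^2}{2\langle(f+f')x^2\rangle}\ge c,$$
because $\langle x^2\rangle\ge c\,u^T\Omega u$. Third directional derivatives are bounded everywhere. Convexity therefore gives
$$\mathcal R(\beta_0+w)-\mathcal R(\beta_0)\ge c\min(\|w\|^2,\|w\|).$$

For fixed $j,j'$, let $U$ be the average of $Z'_{j'}-Z_j$ multiplied by independent random signs. Put $k_0=\lceil g^2/b^2\rceil$. Let $\Xi$ be the largest $\|U_B\|$ over sets $B$ of at most $k_0$ indices in one group. Separating the $k_0$ largest coordinates of $U$ in each group gives $|w^TU|\le\Xi\,\mathcal N(w)/g$.

The union of $1/2$-nets of the corresponding unit spheres has log cardinality at most $\log K+k_0\log(10a)\le C\delta Ng^2$. Bernstein's inequality for sub-exponential variables gives $E\Xi\le C\sqrt\delta\,g$.

The function $\log(1+e^x)$ is 1-Lipschitz. By symmetrization and contraction, the centered empirical loss differences from $\beta_0$ are thus $O_p(\sqrt\delta)$, uniformly over the constraint set. Replacing $\hat G$ by $G$ changes their means by $O_p(N^{-1/2})\|\beta-\beta_0\|$. This is also $O_p(\sqrt\delta)$, since $\|\beta-\beta_0\|\le C/b$. Finally, $\mathcal N(\beta_0)\le2\|\beta_0\|^2\le C_0$, so $\beta_0$ is feasible. This proves the first claim.

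Condition on the first two parts of $I_0$. At each $t$, $\bar S^{(0)}$ and $\bar S^{(1)}_S$ have bias $o_p(1)$ and total variance $O_p(s/N)=o_p(1)$, with bounds uniform in $t$. Also, $\inf_t\bar S^{(0)}$ is at least the average of $I(X_1\ge\tau)e^{\bar\beta^TZ_1}$, which exceeds $c$ with probability tending to one. The claims on $h$ follow, as does $\int\|(\bar e-e)_S\|^2d\Lambda_0=o_p(1)$.

With $e$ in place of $\bar e$, the matrix $\bar\Omega_{11}$ averages independent positive semidefinite matrices with norm at most $Cs$ and mean $\Omega_{11}$. By the matrix Bernstein inequality (Tropp, 2012) and (9), its error is $O_p(\sqrt{s\log(2s)/N})=o_p(1)$. By (7), the average of $\sum_j\Delta_j\|(\bar e-e)_S(X_j)\|^2$ is $o_p(1)$. The Cauchy–Schwarz inequality completes the proof. $\square$

For the function (3), identity (7) gives
$$\Psi(\beta_0)=\int hs^{(0)}E\sum_j(\hat R_j-R_j)e^{\beta_0^TZ_j}(e-Z_j)\,d\Lambda_0.$$
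Expanding the weight ratio by (A3) and using Lemma 2 yields
$$\|\Psi(\beta_0)\|=O_p(m^{-1/2}),\qquad\Big\|\Psi(\beta_0)-\frac1n\sum_{i\in I_2}\zeta_i\Big\|=o_p(m^{-1/2}).\tag{10}$$

We can therefore choose a deterministic $\eta\to0$, with $\eta^2\ge\rho_0+(s+\log m)(\log m)/m$, such that the following event has probability tending to one:
$$\|\bar\beta-\beta_0\|\le\delta^{2/9},\qquad\sup h\le C,\qquad\int|h-1/s^{(0)}|^4d\Lambda_0\le\eta^4,$$
$$\|\bar\Omega_{11}-\Omega_{11}\|\le\eta,\qquad\sup|\hat R-R|\le\eta,\qquad\|\Psi(\beta_0)\|\le\eta b.$$
Calculations on $I_1$ are conditional on $I_0\cup I_2$, within this event.

Let $\psi_0$ be (3) with $(h,\hat R,\beta)=(1/s^{(0)},R,\beta_0)$. By (7), its mean is zero and its mean derivative in $\beta$ is $-\Omega$. Replace the three factors one at a time and apply Hölder's inequality. For $\|\beta-\beta_0\|\le C\eta$, this gives
$$\|u^T\{\psi(\beta)-\psi_0\}\|_{L^2}\le C\eta,\qquad\|\Psi(\beta)\|\le C\eta,\qquad\|\nabla\Psi(\beta)+\Omega\|\le C\eta.\tag{11}$$

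We measure the distance of a model from $S$ by
$$\operatorname{cost}(B)=b^2|B|+g^2\#\{k:\beta_{0A_k}=0,\ A_k\cap B\ne\emptyset\},$$
$$\mathcal D(J)^2=\|\beta_{0J^c}\|^2+\operatorname{cost}(J\setminus S).$$
Then $\operatorname{cost}(J\triangle S)\le\mathcal D(J)^2$. If $\mathcal D(J)<g$, then $J$ meets exactly the non-zero groups. If $\mathcal D(J)<b$, then $J=S$.

### A.3 Accuracy of the correction

Fix $m^{-1/2}\le\rho\le\rho_0$ and a set $J$ with $\mathcal D(J)\le\rho$, so that $\|\bar\beta_J-\beta_0\|\le C\eta$. Take either $\Theta=I/C_0$, or $J=S$ and $\Theta=\bar\Omega_{11}^{-1}$. Let $\theta$ be the norm of $w\mapsto(I-\Theta\Omega)w_J$. In the first case $\theta\le1-\kappa$, and in the second $\theta\le C\eta$.

**Lemma 3.** *Fix $u,w_1,\dots,w_k$ and a batch of $N$ pairs. Put $\sigma=C_0^{k+1}\prod_l\|w_{lJ}\|$ and $\mathcal E=(\hat\Phi_k-\Phi_k)[w_1,\dots,w_k]$. For $1\le x\le C\rho N$, with probability at least $1-4e^{-x}$,*
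$$|u^T\mathcal E|\le C\sigma\{\sqrt{x/N}+\rho^{3/2}\},\qquad\|\mathcal E_J\|\le C\sigma\{\sqrt{(|J|+x)/N}+\rho^{3/2}\}.$$

*Proof.* The case $\sigma=0$ is trivial. By (8), clipping changes $y_{j'}$ by at most $\sigma\rho^{3/2}$ in $L^2$. Hence $\|E\mathcal E\|\le C\sigma\rho^{3/2}$.

Let $U_i$ be the centered summands divided by $\sigma$. Let $Y_i$ be the largest clipped $|y_{j'}|/\sigma$ in pair $i$. Then $Y_i\le\rho^{-1/2}$ and $EY_i^4\le C$. The Cauchy–Schwarz inequality and (A2) give
$$E|u^TU_i|^p\le p!\,C^p\rho^{-(p-2)/2},\qquad p\ge2.$$
Bernstein's inequality proves the first bound.

For the second, bounded coordinates and the form of $\Theta$ give $\|U_{iJ}\|^2\le C|J|(1+Y_i^2)$. Bernstein's inequality shows that $\sum_i\|U_{iJ}\|^2\le C|J|N$ with probability at least $1-e^{-x}$. The partial sums $\Sigma_l=\sum_{i\le l}U_{iJ}$ satisfy
$$\|\Sigma_l\|^2=\sum_{i\le l}\|U_{iJ}\|^2+2\sum_{i\le l}\Sigma_{i-1}^TU_{iJ}.$$
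Stop when $\|\Sigma_l\|$ first exceeds a level $y$. The stopped increments $\Sigma_{i-1}^TU_{iJ}/y$ satisfy the preceding moment bound conditionally. By Bernstein's inequality for martingales, their sum is at most $C\sqrt{Nx}$ with probability at least $1-e^{-x}$.

On these two events, stopping by time $N$ requires $y^2\le C|J|N+Cy\sqrt{Nx}$. This fails when $y$ is a large multiple of $\sqrt{N(|J|+x)}$. $\square$

**Lemma 4.** *There is a vector $\beta^*$, supported on $J$ and not depending on $I_1$, with $\Psi(\beta^*)_J=0$ and $\|\beta^*-\beta_0\|\le C\eta$, such that the following holds. Put*
$$Q=\bar\beta_J+\Theta\Psi(\bar\beta_J)+\sum_{r=2}^LV_r-\beta^*-\Theta\Psi(\beta^*).$$
*For each $u$ and $1\le x\le\rho^{3/2}m$, with probability at least $1-Ce^{-x}$,*
$$|u^T\{V_1-\Theta\Psi(\bar\beta_J)\}|\le C(\sqrt{x/m}+\rho^{3/2}),\qquad|u^TQ|\le C(\theta+\eta)(\sqrt{x/m}+\rho^{3/2}).$$

*Proof.* For a large constant $C_1$, put $\mu_0=C_1\eta$, $\mu_1=\theta+C_1\eta$ and $\mu_k=C_1^k$ for $k\ge2$. By (8) and (11), we can arrange that
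$$\|\Phi_k\|+C\eta C_0^{k+1}\le\mu_k\quad\text{for all }k.$$
For a tree $\mathcal T$ with $|\mathcal T|$ vertices, let $\Pi(\mathcal T)=\prod_v\mu_{k(v)}$, where $k(v)$ is the number of children of $v$.

Put $\alpha=1+\kappa/2$, so that $\alpha\mu_1\le1-\kappa/2$. If $y$ is a sufficiently large constant multiple of $\eta$, then $\alpha\sum_k\mu_ky^k\le y$. Induction on tree height gives
$$\sum_{\mathcal T}\alpha^{|\mathcal T|}\Pi(\mathcal T)\le y,\qquad\sum_{|\mathcal T|\ge2}\alpha^{|\mathcal T|}\Pi(\mathcal T)\le\alpha\sum_{k\ge1}\mu_ky^k\le C\eta(\theta+\eta).\tag{12}$$

Define $w_v$ as $\hat w_v$ was defined, but with $\Phi_k$ in place of $\hat\Phi_k$. The sum $w^*$ of the root values over all finite trees converges absolutely, and $\|w^*\|\le C\eta$. The Taylor series of $\Phi$ converges there by (8). Grouping trees by the number of children of the root gives $w^*=\Phi(w^*)$.

Thus $\beta^*=\bar\beta_J+w^*_J$ solves $\Psi(\beta^*)_J=0$, and $\bar\beta_J+w^*=\beta^*+\Theta\Psi(\beta^*)$. Trees with more than $L$ vertices contribute at most $C\eta\alpha^{-L}\le C\eta\rho^{3/2}$.

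In a tree with $r\le L$ vertices, let $\mathcal E_v=(\hat\Phi_k-\Phi_k)[\hat w_{v_1},\dots,\hat w_{v_k}]$. Multilinearity of $\Phi_k$ gives
$$\hat w_v-w_v=\mathcal E_v+\sum_{l=1}^k\Phi_k[w_{v_1},\dots,w_{v_{l-1}},\hat w_{v_l}-w_{v_l},\hat w_{v_{l+1}},\dots,\hat w_{v_k}].$$
Iterating, the error at the root is $\sum_vP_v\mathcal E_v$, where $P_v$ is the product of the displayed linear maps along the path to $v$. Neither $P_v$ nor the values of the children of $v$ use the batch of $v$.

Condition on the other batches. Apply Lemma 3 at $v$, in direction $P_v^Tu$ and with $x+3r$ in place of $x$. This is permitted because $N\asymp m/r$ and
$$\rho^{-1}(x+3r)\le\rho^{1/2}m+3L\sqrt m\le Cm/L.$$
The total failure probability is at most $\sum_r4r4^re^{-x-3r}\le Ce^{-x}$.

Since $|J|\le s+\rho^2/b^2$, our choice of $\eta$ gives $(|J|+x+3r)r/m\le C\eta^2$. The second bound of Lemma 3 then shows, by induction from the leaves, that $\|\hat w_{vJ}\|$ is at most the weight $\Pi$ of the subtree at $v$. The same bound holds for $\|w_v\|$. Consequently,
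$$\|P_v\|C_0^{k+1}\prod_l\|\hat w_{v_lJ}\|\le\frac{C_0^{k+1}\Pi(\mathcal T)}{\mu_k}\le\frac{C\,\Pi(\mathcal T)}\eta.$$
By the first bound of Lemma 3, the root error in direction $u$ is at most
$$Cr^2\eta^{-1}\Pi(\mathcal T)(\sqrt{x/m}+\rho^{3/2}).$$
For $r=1$, this is the first claim. For the second, sum over $r\ge2$ using (12) and $r^2\le C\alpha^r$. $\square$

### A.4 Proof of Theorem 1

Put $p(B)=\omega[b^2|B|+g^2\#\{k:A_k\cap B\ne\emptyset\}]$ and $W_z(B)=p(B)-\|z_B\|^2$. Minimizing group by group shows that $\mathcal S(z)$ minimizes $W_z$. This remains true when only some groups are eligible. By (1),
$$\begin{gathered}0\le p(J\cup S)-p(J)\le2\omega\|\beta_{0J^c}\|^2,\\ p(J)-p(J\cap S)\ge p(J\cup S)-p(S)=\omega\operatorname{cost}(J\setminus S).\end{gathered}\tag{13}$$

*Step 1: descent without noise.* The eigenvalues of $H=\Omega/C_0$ lie in $[\kappa,1]$. Let $\beta^J$ minimize $(\beta-\beta_0)^TH(\beta-\beta_0)$ over vectors supported on $J$. Put
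$$w=\beta^J-\beta_0,\qquad z=\beta^J-Hw,\qquad F(J)=w^THw+p(J)-p(S).$$
Then $(Hw)_J=0$, $\|w\|\ge\|\beta_{0J^c}\|$ and $\kappa\|w\|^2\le w^THw\le\|\beta_{0J^c}\|^2$. Hence (13) gives
$$\omega\mathcal D(J)^2\le F(J)\le\min\{\mathcal D(J)^2,\ \|w\|^2+\omega\operatorname{cost}(J\setminus S)\}.\tag{14}$$
For any $J'$, evaluate the quadratic at $z_{J'}$ and use $\|H\|\le1$ and $z_J=\beta^J$. This gives
$$F(J')-F(J)\le W_z(J')-W_z(J).\tag{15}$$

The vector $w$ is supported on $J\cup S$, so $\kappa\|w\|^2\le w^THw\le\|w\|\|z_{S\setminus J}\|$. Together with (13) and $\kappa^2=8\omega$, this gives
$$W_z(J\cup S)-W_z(J)\le-6\omega\|w\|^2,$$
$$W_z(J\cap S)-W_z(J)\le\|w\|^2-\omega\operatorname{cost}(J\setminus S).$$
Average these with weights $1-2\omega$ and $2\omega$, and use (14). For one of the two sets $J^\circ\in\{J\cup S,J\cap S\}$, we obtain
$$W_z(J^\circ)-W_z(J)\le-2\omega F(J).\tag{16}$$

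*Step 2: a uniform bound on the noise.* Fix a round with $\rho=\rho_q\ge b$, and let $\mathcal D(J)\le\rho$. Put $f=\Psi(\beta^*)+\Omega(\beta^*-\beta_0)$. By (11),
$$\|f\|\le\eta b+C\eta(\|w\|+\|\beta^*-\beta^J\|).$$
Also $f_J=\Omega_{JJ}(\beta^*-\beta^J)_J$, so $\|\beta^*-\beta^J\|\le M\|f\|$. Thus $\|f\|\le C\eta\rho$, and
$$\|\beta^*+\Psi(\beta^*)/C_0-z\|=\|(I-H)(\beta^*-\beta^J)+f/C_0\|\le C\eta\rho.$$

Let $\mathcal B=\{B:\operatorname{cost}(B)\le2\rho^2\}$. To encode a member, first list its zero groups, and then list its elements in group order. Each entry of the second list is an index in a non-zero group, a position in the current or next zero group, or a blank. Therefore
$$\log|\mathcal B|\le\frac{2\rho^2}{g^2}\log(2K)+\frac{2\rho^2}{b^2}\log(4aK_1)\le C\delta^2m\rho^2.$$
The same bound counts the possible sets $J$, since $J\triangle S\in\mathcal B$. For each $B\in\mathcal B$, take a $1/2$-net of its unit sphere with at most $5^{|B|}$ points.

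Apply Lemma 4 with $x_q=\delta m\rho_q^2$ to every such $J$ and every net point. The total failure probability in this round is at most $Ce^{C\delta x_q-x_q}\le Ce^{-x_q/2}$. The $x_q$ form a geometric sequence whose smallest term is at least $(\log2)/\delta$. Hence the failure probabilities of all rounds sum to $o(1)$.

Outside these failures, $\|(\hat z-z)_B\|\le C\eta\rho$ for all rounds, all $J$ with $\mathcal D(J)\le\rho$, and all $B\in\mathcal B$.

Any eligible set $B$ splits into at most $C\{1+\operatorname{cost}(B)/\rho^2\}$ members of $\mathcal B$. If $\rho\ge g$, first split it into parts meeting at most $\lfloor\rho^2/g^2\rfloor$ zero groups, and then into pieces of at most $\lfloor\rho^2/b^2\rfloor$ elements. If $\rho<g$, no zero group is eligible and only the second split is needed. Thus every eligible $B$ satisfies
$$\|(\hat z-z)_B\|^2\le C\eta^2\{\rho^2+\operatorname{cost}(B)\}.\tag{17}$$

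*Step 3: exact selection.* We show that $F(J_q)\le\omega\rho_q^2$ in every round. From $W_{\bar\beta}(J_0)\le W_{\bar\beta}(S)$,
$$\|\bar\beta_{J_0^c}\|^2+p(J_0)-p(S)\le\|\bar\beta-\beta_0\|^2.$$
Combine this with (13) and $\|\bar\beta_{J_0^c}\|^2\ge\frac12\|\beta_{0J_0^c}\|^2-\|\bar\beta-\beta_0\|^2$. We obtain $F(J_0)\le\mathcal D(J_0)^2\le C\delta^{4/9}\le\omega\rho_0^2$.

Suppose that the claim holds for $J=J_q$. Then $\mathcal D(J)\le\rho=\rho_q$ by (14). Put $J'=J_{q+1}$ and $B=J'\triangle J^\circ$. Both $J'$ and $J^\circ$ are eligible, and $B\subset(J'\triangle S)\cup(J\triangle S)$.

It follows that $\operatorname{cost}(B)$ and $\|\beta_{0B}\|^2$ are at most $\rho^2+\mathcal D(J')^2$. Also $\|z-\beta_0\|\le\|w\|\le C\rho$. Since $W_{\hat z}(J')\le W_{\hat z}(J^\circ)$, (17) gives
$$W_z(J')-W_z(J^\circ)\le\sum_{j\in B}|\hat z_j^2-z_j^2|\le C\eta\{\rho^2+\mathcal D(J')^2\}.$$
With (14)–(16), this yields
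$$F(J')\le(1-2\omega)F(J)+C\eta\{\rho^2+F(J')\}.$$
As $\eta\to0$, we get $F(J')\le\omega(1-\omega)\rho^2=\omega\rho_{q+1}^2$. At termination $\mathcal D(\hat J)<b$, so $\hat J=S$. This proves part 1.

*Step 4: estimation.* By part 1, it suffices to analyze the last two steps of the algorithm with the deterministic set $J=S$. Now $\theta\le C\eta$ and $\Theta\Psi(\beta^*)=0$. The estimate from $I_1$ is
$$\beta^*+\Theta\{\hat\Psi-\Psi(\bar\beta_S)\}+Q,$$
where $\hat\Psi$ is the average of $\psi(\cdot,\cdot;\bar\beta_S)$ over ordered pairs in $I_1$. We treat the three terms in turn.

By (10), (11) and $\Psi(\beta^*)_S=0$, we have, in Euclidean norm,
$$(\beta^*-\beta_0)_S=\frac1n\sum_{i\in I_2}\Omega_{11}^{-1}\zeta_{iS}+o_p(m^{-1/2})=O_p(m^{-1/2}).$$

The Hoeffding decomposition writes the second term as $n^{-1}\sum_{i\in I_1}\Theta\psi^{(1)}(O_i)$ plus a remainder, where
$$\psi^{(1)}(o)=E\psi(o,O')+E\psi(O',o)-2E\psi.$$
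The remainder has mean squared norm at most $Cs/m^2=o(1/m)$.

The summands are centered, and their coordinates have bounded eighth moments. Their average therefore has Euclidean norm $O_p(\sqrt{s/m})$. Truncation at $m^{1/3}$ and Bernstein's inequality show that its maximum norm is $O_p(\sqrt{\log(2s)/m})$.

By (7), the same projection of $\psi_0$ is $D_i-\zeta_i$. Hence (11) shows that, in direction $u$, the average equals
$$\frac1n\sum_{i\in I_1}u^T\Omega_{11}^{-1}(D_i-\zeta_i)_S+O_p(\eta/\sqrt m).$$

Finally, $Q$ is supported on $S$. Lemma 4 gives $P(|u^TQ|>C\eta\sqrt{x/m})\le Ce^{-x}$ for $1\le x\le m^{1/4}$. Thus $u^TQ=o_p(m^{-1/2})$, and a union bound gives $\|Q\|_\infty=o_p(\sqrt{\log(2s)/m})$. With probability tending to one, no coordinate exceeds the bound at $x=m^{1/4}$. Integrating the tail up to that point gives $\|Q\|=o_p(\sqrt{s/m})$.

The same argument applies with $I_1$ and $I_2$ exchanged, which proves part 2. Averaging the two expansions gives $(2n)^{-1}\sum_{i\in I_1\cup I_2}u^T\Omega_{11}^{-1}D_{iS}$. Since $|I_0|=o(m)$, this differs from the full-sample average by $o_p(m^{-1/2})$, which proves part 3. $\square$

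### A.5 Proof of Theorem 2 and Corollary 1

By Theorem 1 and (2), with probability tending to one, $\tilde\beta$ has support $S$ and $\|\tilde\beta-\beta_0\|_\infty\le b/2$. Let $P(\beta)$ be the penalty in (5) divided by $m$.

For $x>0$ and $y\ge0$, we have $x^\gamma-y^\gamma\le x^{\gamma-1}|x-y|$. Apply this to each group that meets $S$. At $\tilde\beta$, the inner sum of that group is at least $|\tilde\beta_j|^{1-\nu}$ for each of its members $j\in S$. Hence
$$P(\tilde\beta)-P(\hat\beta)\le\frac{\lambda_m\bar c}m\sum_{j\in S}|\tilde\beta_j|^{\gamma-1-\gamma\nu}|\hat\beta_j-\tilde\beta_j|\le o(m^{-1/2})\|\hat\beta-\tilde\beta\|,$$
by (6). By optimality and Lemma 2, the left side is at least $c\|\hat\beta-\tilde\beta\|^2$. Therefore $\|\hat\beta-\tilde\beta\|=o_p(m^{-1/2})$.

Parts 1 and 2 follow from Theorem 1. The variables $u^T\Omega_{11}^{-1}D_{iS}$ have mean zero, bounded fourth moments, and variances bounded away from zero. Lyapunov's theorem gives part 3.

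This argument does not require the groups in the penalty to be disjoint, so it also proves Corollary 1. $\square$

### A.6 Proof of Theorem 3

Conditions (A1) and (A2) follow from $Ee^{w^TZ}\le e^{\|w\|^2/2}$, and (A3) holds with $\xi_i=0$.

For any real $y$, we have $E(u^TZ-y)^4\le3(1+y^2)^2$. Also $P(|\beta_0^TZ|>3)\le2/9$. The Cauchy–Schwarz inequality gives
$$E\{(u^TZ-y)^2I(|\beta_0^TZ|\le3)\}\ge1-\sqrt{2/3}.$$
On $\{|\beta_0^TZ|\le3\}$, the weight $E\{R(t)\mid Z\}e^{\beta_0^TZ}$ is bounded away from zero. Taking $y=u^Te(t)$ and integrating over $t$ shows that $u^T\Omega u\ge c$. Here $D_i$ is a martingale integral, so $\Gamma=\Omega$ and (A4) holds.

In case 1, put the coefficient $g$ in the first position of each of $K_1$ fixed groups. Put one further coefficient $b$ in any of their $N=(a-1)K_1$ other positions.

In case 2, put $g$ in the first position of each of $K_1-1$ fixed groups, and of one of the $N=K-K_1+1$ remaining groups.

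Each family lies in $\mathcal P$ and has $N$ distinct supports. Two members differ by moving one coefficient $y$, where $y=b$ in case 1 and $y=g$ in case 2. Their Kullback–Leibler divergence is
$$mE\{e^{y(Z_{l'}-Z_l)}-1-y(Z_{l'}-Z_l)\}=m\sinh^2y\le2my^2,$$
where $Z_l$ and $Z_{l'}$ are the two coordinates involved. By Fano's inequality, the largest error probability is at least $1-(2my^2+\log2)/\log N$. This tends to one in both cases. $\square$
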